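# Aligning Points to Lines without a Matching: The Coreset Exponent is 8/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *points-to-lines alignment* we are given $n$ points and $n$ lines on the plane, and we seek a rigid motion and a matching that minimize the sum of distances between matched pairs. Jubran and Feldman gave composable coresets of size $O(\varepsilon^{-2})$ when the matching is known, and left open the case where it is not. We determine how far their result extends to that case.

A multiplicative guarantee turns out to be impossible. If an additive error of $\varepsilon$ per point is also allowed, for inputs in the unit disc, then every composable summary needs $\Omega(\varepsilon^{-8/5})$ bits. This holds even if the summary is only used to tell a perfect alignment from an average error of $\varepsilon$. The exponent is tight: stratified sampling yields a composable coreset of size $O(\varepsilon^{-8/5-\eta}\log n)$ for every $\eta>0$. The lower bound hides a random point set in thin caps along families of parabolas. The upper bound uses incidence methods from the study of Heilbronn's triangle problem.

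**Index Terms:** Points-to-Lines Alignment, Coresets, Lower Bounds, Streaming, Incidence Geometry

## 1 Introduction

We first recall the alignment problem, and then ask how much of its input has to be stored.

**Alignment with unknown matching.** Let $B$ be the closed unit disc. An *input* $A=(P,L)$ consists of a multiset $P=\{p_1,\dots,p_n\}$ of points in $B$ and a multiset $L=\{\ell_1,\dots,\ell_n\}$ of lines that meet $B$. Its *cardinality* is $|A|=n$. An *alignment* $q=(R,t)$ maps $p$ to $q(p)=Rp-t$, where $R$ is a rotation matrix and $t\in\mathbb R^2$. Define

$$\mathrm{cost}(A,q)=\min_{\pi}\sum_{i=1}^n \mathrm{dist}\big(q(p_i),\ell_{\pi(i)}\big),\qquad \mathrm{opt}(A)=\inf_q \mathrm{cost}(A,q), \tag{1}$$

where $\pi$ ranges over all permutations.

Jubran and Feldman [1] approximate $\mathrm{opt}(A)$ within a factor of 16 in $O(n^9)$ time. When $\pi$ is given, they also compress the input to $O(\varepsilon^{-2})$ weighted pairs, which leads to streaming and distributed algorithms. In their conclusion they ask for coresets when $\pi$ is unknown.

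### 1.1 Relaxations

**Additive error** cannot be avoided. For some inputs, every weighted subset that approximates (1) within a finite factor contains the whole input; see Observation 4. We therefore allow an error of $\varepsilon$ per point, in addition to a factor of $1\pm\varepsilon$.

**Composability** is the property that makes coresets useful for streams and distributed data. It is demanding here, because a point that has already been summarized may be matched to a line that arrives later.

**General summaries** need not be subsets of the input. Our lower bound applies to arbitrary strings of bits.

### 1.2 Our contribution

**A lower bound.** We construct $2^{\Omega(\varepsilon^{-8/5})}$ inputs such that any two can be told apart by adding further data. After the addition, one input aligns perfectly, while the other has average error $\Omega(\varepsilon)$ under every alignment and matching. See Theorem 5 and Corollary 6.

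**A matching coreset.** Rounding to a grid gives about $\varepsilon^{-2}$ elements. We improve the exponent to $8/5+\eta$, uniformly over all alignments; see Theorem 9. Hence, for $n\ge\varepsilon^{-8/5}$ that is polynomial in $1/\varepsilon$, the optimal size is $\varepsilon^{-8/5\pm o(1)}$.

| Matching | Error | Summary | Size | Source |
|---|---|---|---|---|
| known | factor $1\pm\varepsilon$ | weighted subset | $O(\varepsilon^{-2})$ | [1] |
| unknown | any finite factor | weighted subset | the whole input | Observation 4 |
| unknown | Definition 1 | any sketch | $\Omega(\varepsilon^{-8/5})$ bits | Corollary 6 |
| unknown | Definition 1 | any composable coreset | $\Omega(\varepsilon^{-8/5}/\log\frac1\varepsilon)$ | Corollary 6 |
| unknown | Definition 1 | weighted subset | $O(\varepsilon^{-8/5-\eta}\log n)$ | Theorem 9 |

*Table 1: Worst-case sizes of summaries for points-to-lines alignment.*

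## 2 Related Work

**Aligning points to lines.** The approach of [1] was extended to regression over the unit sphere [2] and to point cloud registration [3]. Both papers handle unknown matchings by exhaustive search, without compression, and [3] lists coresets as future work. For (1) we know of no earlier lower bound, and of no upper bound better than grid rounding.

**Matching points to points.** For the earth mover's distance in the unit square the analogous exponent is 2. Indeed, two subsets of an $\varepsilon$-grid that differ in a constant fraction of its points are $\Omega(\varepsilon)$ apart. Much smaller randomized sketches exist if only one fixed query must be answered, within a constant factor [4]. We study guarantees that hold for all queries at once, as coresets do. Bounding transport errors by the metric entropy of dual potentials is a standard technique; see e.g. [5].

**Discrepancy.** Choosing caps of a convex curve independently is the idea behind Schmidt's lower bound for convex sets [6]. By that bound and Beck's construction [7], the best $N$ points approximate the uniform measure on planar convex sets with error $N^{-2/3}$, up to logarithms. Our problem involves arbitrary measures, and its rate is $N^{-5/8}$. Our caps have the parabolic scaling of curvelets [8], and we exploit their near-orthogonality across all directions.

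**Incidences.** Cohen, Pohoata and Zakharov [9] considered points $p_i$ in the unit square with lines $\ell_i\ni p_i$. They proved that if $\mathrm{dist}(p_j,\ell_i)\ge\delta$ for all $i\ne j$, then there are at most $\delta^{-3/2-o(1)}$ pairs. Pohoata [10], building on the tangents to parabolas used in [11], showed that this exponent is sharp.

Our upper bound needs the same conclusion when the hypothesis holds only for $i<j$ (Lemma 7). This is not the published statement, so we include a proof. Its ingredients are those of [9]: rescaling, uniformization, an initial estimate, and the high-low inequality of Roth [12] and of Guth, Solomon and Wang [13]. Lemma 11 is a matrix form of that inequality. Our lower bound does not use Lemma 7.

## 3 Duality Framework

We write $+$ for the union of multisets or of inputs. A *weighted input* may have non-negative real multiplicities, with the same total for points and for lines. Its cost is the optimum of the transportation problem, which equals (1) for integer multiplicities. Its *size* is the number of its distinct points and lines.

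**Definition 1 (coreset and sketch).** A *composable $\varepsilon$-coreset* of $A$ is a weighted input $S$ of total weight $|A|$ such that, for every input $A'$ (possibly empty) and every alignment $q$,

$$|\mathrm{cost}(S+A',q)-\mathrm{cost}(A+A',q)|\le\varepsilon\big(|A+A'|+\mathrm{cost}(A+A',q)\big).$$

An *$\varepsilon$-sketch* of $A$ is a string from which a fixed decoder, given any input $A'$, computes $\mathrm{opt}(A+A')$ up to an additive error of $\varepsilon|A+A'|$.

The following class of functions captures what lines can detect about a set of points.

**Definition 2 (line-supported function).** A function $f$ is *line-supported* on $U\subseteq\mathbb R^2$ if every $p\in U$ lies on a line $\ell_p$ such that

$$f(p')\le f(p)+\mathrm{dist}(p',\ell_p)\quad\text{for every }p'\in U.$$

Write $f(P)=\sum_{p\in P}f(p)$. For multisets $P,P'$ of equal cardinality, let $\mathrm{disc}(P,P')$ be the supremum of $|f(P)-f(P')|$ over the functions that are line-supported on $P\cup P'$.

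A line-supported function is 1-Lipschitz, and $\mathrm{disc}$ is invariant under alignments. Let $W(P,K)$ be the cost of an optimal matching between points $P$ and lines $K$, with no motion applied.

**Observation 3.** Let $|P|=|P'|$.

(i) For all multisets $Q$ of points and $K$ of $|P+Q|$ lines, $|W(P+Q,K)-W(P'+Q,K)|\le\mathrm{disc}(P,P')$.

(ii) If $f$ is line-supported on $P\cup P'$ and $K=\{\ell_p\mid p\in P\}$, then $W(P,K)=0$ and $W(P',K)\ge f(P')-f(P)$.

*Proof.* (i) By linear programming duality,

$$W(P+Q,K)=\max_{r}\Big(f_r(P+Q)-\sum_j r_j\Big),\qquad f_r(p)=\min_{\ell_j\in K}\big(r_j+\mathrm{dist}(p,\ell_j)\big). \tag{2}$$

Every $f_r$ is line-supported: take $\ell_p$ parallel to a line that attains the minimum at $p$. Hence replacing $P$ by $P'$ changes each term of the maximum by at most $\mathrm{disc}(P,P')$.

(ii) Each $p\in P$ lies on $\ell_p$. For the second claim, sum the inequality of Definition 2 over an optimal matching. ∎

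## 4 Algorithms for Compressing Points and Lines

**Notation.** We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend only on $\eta$ and on fixed smooth functions. A *$w$-square* is a half-open square of the grid $w\mathbb Z^2$. A line $\ell$ has direction $\theta_\ell$ and unit normal $v_\ell$. The identity alignment is $\mathrm{id}$.

### 4.1 Algorithm 1: Sample

> **Algorithm 1:** Sample$(P,\delta)$
>
> **Input:** a multiset $P$ of $n$ points in $[-1,1]^2$, and $\delta\in(0,1]$.
>
> **Output:** a multiset $P'$ that satisfies Lemma 8.
>
> 1. Split the points of each $\delta$-square into blocks of $\lceil n\delta^2\rceil$ points, with at most one smaller block per square.
> 2. Independently pick a uniformly random point from each block.
> 3. Return the picked points, each with multiplicity equal to the size of its block.

**Overview of Algorithm 1.** This is stratified sampling. There are $O(\delta^{-2})$ blocks, and the output has cardinality $n$.

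**Intuition behind Algorithm 1.** Each point moves by $O(\delta)$, so a Lipschitz function detects an average error of $O(\delta)$. To detect that much, it must choose a separate sign in each of the $\delta^{-2}$ squares. A line-supported function has only about $\delta^{-3/2}$ free choices at this scale. Each choice therefore covers about $\delta^{-1/2}$ samples, whose errors cancel up to a fraction $\delta^{1/4}$. This gives $\varepsilon\approx\delta^{5/4}$, and a size of $\delta^{-2}\approx\varepsilon^{-8/5}$.

### 4.2 Algorithm 2: Compress

> **Algorithm 2:** Compress$(A,\delta)$
>
> **Input:** $A=(P,L)$ of cardinality $n$, and $\delta\in(0,1]$.
>
> **Output:** an input $S$ that satisfies Theorem 9.
>
> 1. Compute $\sigma=\min_\theta\frac1n\sum_{\ell\in L}|\sin(\theta_\ell-\theta)|$. Rotate the coordinates so that $\theta=0$ attains the minimum.
> 2. Put the vertical lines and the lines of absolute slope larger than 1 in one group. For this group, swap the axes and set $\omega=1$.
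> 3. For every other line, of slope $s$, let $\omega$ be the least power of two that is at least $\max\{|s|,\sigma\}$. Group these lines by $\omega$. If $\sigma=0$, set $\omega=0$ and read $s/\omega$ as 0.
> 4. In each group, represent the line $y=sx+c$ by the point $\ell^*=(s/\omega,c/2)\in[-1,1]^2$, and apply Sample to these points. Let $L'$ be the union of the resulting lines.
> 5. Return $S=(\text{Sample}(P,\delta),L')$.

**Overview of Algorithm 2.** The lines are treated as points of the dual plane. The sum in Line 1 is concave between consecutive input directions, so it can be minimized by sorting and prefix sums. The running time is $O(n\log n)$.

**Intuition behind Algorithm 2.** A long translation magnifies small changes in the directions of the lines. Such a translation is cheap only if most lines are nearly parallel to it. The groups store directions more accurately in this case.

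## 5 Statements of Main Results

### 5.1 Lower Bounds

The multiplicative guarantee of [1] fails without a matching, even if composability is not required.

**Observation 4.** For every $n\ge3$ there is an input $A$ of $n$ distinct points and $n$ distinct lines with the following property. If a non-zero reweighting of $A$ has cost zero whenever $A$ does, then all of its $2n$ weights are positive.

*Proof.* Let $p_1,\dots,p_n$ be the vertices of a regular polygon inscribed in the unit circle, and let $\ell_i$ be the tangent at $p_i$. Indices are taken modulo $n$. Rotation by $2\pi j/n$ has cost zero and puts $p_i$ on $\ell_{i+j}$ and on no other input line. So the weight of $p_i$ equals the weight of $\ell_{i+j}$ for all $i,j$. ∎

The next theorem is our main result.

**Theorem 5 (hard inputs).** There is $c>0$ such that, for every $\varepsilon\in(0,c)$ and every integer $n\ge\varepsilon^{-8/5}$, there is a family of at least $2^{c\varepsilon^{-8/5}}$ inputs of cardinality $n$ with the following property. Any two members can be labelled $A_0,A_1$ so that, for some input $A'$ of cardinality $20n$,

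$$\mathrm{cost}(A_0+A',\mathrm{id})=0\qquad\text{and}\qquad\mathrm{opt}(A_1+A')\ge\varepsilon n.$$

*Proof.* See Appendix A.2. ∎

**Corollary 6.** Let $\varepsilon$ be sufficiently small and let $n\ge\varepsilon^{-8/5}$. In the worst case over inputs of cardinality $n$:

(i) An $\varepsilon$-sketch has $\Omega(\varepsilon^{-8/5})$ bits. This also holds for randomized constructions that yield an $\varepsilon$-sketch with probability at least $1/2$.

(ii) A composable $\varepsilon$-coreset has size $\Omega(\varepsilon^{-8/5}/\log(1/\varepsilon))$, even if its elements are not taken from the input.

Moreover, a deterministic one-pass algorithm that estimates $\mathrm{opt}(A)/|A|$ within $\varepsilon$ uses $\Omega(\varepsilon^{-8/5})$ bits of memory.

*Proof.* See Appendix A.2. ∎

### 5.2 Matching Coresets

The following tool is the ordered form of [9, Theorem 1.1].

**Lemma 7.** Let $\eta>0$ and $\delta\in(0,1]$. Let $p_1,\dots,p_n\in[-1,1]^2$, and let $\ell_i$ be a line through $p_i$. If $\mathrm{dist}(p_j,\ell_i)\ge\delta$ whenever $i<j$, then $n\lesssim\delta^{-3/2-\eta}$.

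*Proof.* See Appendix A.3. ∎

It makes the intuition of Section 4.1 precise.

**Lemma 8.** For every $\eta\in(0,1/4)$, the output $P'$ of Sample$(P,\delta)$ satisfies $\mathbb E\,\mathrm{disc}(P,P')\lesssim|P|\,\delta^{5/4-\eta}$.

**Theorem 9 (coreset for unknown matching).** Let $\eta>0$, $\varepsilon\in(0,1)$ and $|A|=n\ge2$. For a suitable $\delta=\delta(\varepsilon,\eta)$, the output $S$ of Compress$(A,\delta)$ has size $\lesssim\varepsilon^{-8/5-\eta}\log n$. With probability at least $9/10$, for every input $A'$ and every alignment $q=(R,t)$,

$$|\mathrm{cost}(S+A',q)-\mathrm{cost}(A+A',q)|\le\frac\varepsilon3\sum_{\ell\in L}\big(1+|v_\ell^Tt|\big)\le\frac\varepsilon3\big(3n+\mathrm{cost}(A+A',q)\big). \tag{3}$$

In particular, $S$ is then a composable $\varepsilon$-coreset. If only translations of length $O(1)$ are queried, the factor $\log n$ can be removed.

**Corollary 10 (streaming).** For a stream of at most $n$ arrivals, each consisting of a point and a line, a composable $\varepsilon$-coreset can be maintained deterministically by storing $O(\varepsilon^{-8/5-\eta}\log^{O(1)}n)$ input elements and their multiplicities. We make no claim about update time.

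*Proof of Lemma 8, Theorem 9 and Corollary 10.* See Appendix A.4. ∎

## 6 Conclusion and Open Problems

The coresets of [1] extend to unknown matchings only with an additive error, and the optimal exponent for composable coresets is then $8/5$.

Our lower bound uses both composability and correctness for all queries. It does not cover additive coresets for one fixed input, or randomized sketches that answer a single query, and these may be smaller. Other open problems are to remove the factor $\varepsilon^{-\eta}\log n$, and to find the exponent for other powers of the distance and in higher dimensions.

## Appendix: Proofs of Main Results

We use three standard inequalities; see [14]. Here $\varsigma$ is a vector of independent uniform signs, and $C,c>0$ are absolute constants.

- **Khintchine.** $\mathbb E|\varsigma^Ta|\ge\|a\|/\sqrt2$.
- **Talagrand.** If $Z:\mathbb R^M\to\mathbb R$ is convex and $\Lambda$-Lipschitz, and $\xi$ is uniform in $\{0,1\}^M$, then $\Pr[|Z(\xi)-\mathbb EZ|\ge u]\le Ce^{-cu^2/\Lambda^2}$.
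- **Dudley.** If $0\in V\subseteq\mathbb R^M$, and $\mathcal N(r)$ is the least number of Euclidean balls of radius $r$ that cover $V$, then $\mathbb E\sup_{v\in V}|\varsigma^Tv|\le C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$.

### A.1 A matrix inequality

Both the lower bound and the upper bound use the following lemma.

**Lemma 11.** Let $\chi$ be smooth and compactly supported with $\int\chi=0$, and let $w\in(0,1]$. Consider finitely many points $(x_j,y_j)$ with $|x_j|\le1$, and lines $y=s_ix+c_i$ with $|s_i|\le1$. Suppose that every $w$-square contains at most $m_1$ of the $(x_j,y_j)$ and at most $m_2$ of the $(s_i,c_i)$. Then the matrix

$$E_{ij}=\chi\big((y_j-s_ix_j-c_i)/w\big)$$

has operator norm $\|E\|\lesssim\sqrt{m_1m_2/w}$.

*Proof.* For a real vector $a$, let $F(s,c)=\sum_ja_j\chi((y_j-sx_j-c)/w)$. We first show that

$$\int_{-2}^2\int_{\mathbb R}F^2\,dc\,ds\lesssim wm_1\|a\|^2. \tag{4}$$

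Fix a smooth $\zeta\ge0$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\tilde\chi(u)=\int\chi(u+v)\chi(v)\,dv$. Then $\iint\zeta(s)F^2=a^T\Gamma a$, where

$$\Gamma_{jj'}=w\int\zeta(s)\,\tilde\chi\Big(\frac{\Delta y-s\Delta x}{w}\Big)ds,\qquad(\Delta x,\Delta y)=(x_j-x_{j'},\,y_j-y_{j'}).$$

We have $|\Gamma_{jj'}|\lesssim w$, and $\Gamma_{jj'}=0$ unless $|\Delta y|\lesssim|\Delta x|+w$.

Since $\int\chi=0$, the function $\chi$ has a compactly supported antiderivative $\chi_0$. Thus $\tilde\chi$ is the second derivative of the compactly supported function $-\int\chi_0(u+v)\chi_0(v)\,dv$. Integrating by parts twice in $s$ gives $|\Gamma_{jj'}|\lesssim w(w/|\Delta x|)^3$. Together, these bounds yield

$$|\Gamma_{jj'}|\lesssim w\big(1+\|(\Delta x,\Delta y)\|/w\big)^{-3}.$$

Summing over the $w$-squares, every row of the symmetric matrix $\Gamma$ has absolute sum $\lesssim wm_1$. This proves (4).

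The functions $wF_c$, $wF_s$ and $w^2F_{sc}$ have the same form as $F$, with $\chi'$ or $\chi''$ in place of $\chi$, and $\pm a_j$ or $\pm a_jx_j$ in place of $a_j$. So they also satisfy (4).

On an interval of length $w$ we have $\sup g^2\le2w^{-1}\int(g^2+w^2g'^2)$. Applying this in both variables gives, for each $w$-square $Q$,

$$\sup_QF^2\le4w^{-2}\int_Q\big(F^2+w^2F_s^2+w^2F_c^2+w^4F_{sc}^2\big).$$

Summing over the squares that contain some $(s_i,c_i)$, we obtain $\|Ea\|^2\lesssim m_2w^{-2}\cdot wm_1\|a\|^2$. ∎

### A.2 The lower bound

We begin with a gadget that prevents alignments from lowering the cost by more than a constant factor. The *anchors* are $a_1=(0,1)$ and $a_2=(0,-1)$. The *anchor lines* are $y=1$ and $y=1\pm x$ through $a_1$, and $y=-1\pm x$ through $a_2$. Let $H$ be the input that consists of $12n$ copies of $a_1$, $8n$ copies of $a_2$, and $4n$ copies of each anchor line.

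**Lemma 12.** Let $P,P'$ be multisets of $n$ points of norm at most $1/25$. Let $f$ be line-supported on $P\cup P'$, with $|f|\le1/25$ and with lines $\ell_p$ of absolute slope at most 4. Put $K=\{\ell_p\mid p\in P\}$, and suppose that $\Delta=f(P')-f(P)>0$. Then

$$\mathrm{cost}((P,K)+H,\mathrm{id})=0\qquad\text{and}\qquad\mathrm{opt}((P',K)+H)\ge\Delta/127.$$

*Proof.* The first claim is immediate. Let $A=(P',K)+H$.

Assign the value $f(p')$ to each $p'\in P'$, the value $f(p)$ to each $\ell_p\in K$, and the value 0 to the elements of $H$. An anchor is at distance at least $1/\sqrt{17}-1/25>1/25$ from every line of $K$. A point of $P'$ is at distance more than $1/25$ from every anchor line. So for every point and every line of $A$, their distance is at least the value of the point minus the value of the line. Summing over a matching gives $\mathrm{cost}(A,\mathrm{id})\ge\Delta$.

Now let $q$ be any alignment, and fix an optimal matching, of cost $\tau$. If $\tau\ge n/100$ we are done, since $\Delta\le2n/25$. Assume that $\tau<n/100$.

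At least $11n$ copies of $a_1$ are matched to the five anchor lines, and each of these lines receives at most $4n$. Hence three of them receive at least $n$ copies each, and $q(a_1)$ is within $\tau/n$ of all three. Two of the three pass through a common anchor $a$, at an angle of at least $\pi/4$. Thus $\|q(a_1)-a\|\le3\tau/n$. The lines of the other anchor are at distance at least $\sqrt2$ from $a$, so all three lines pass through $a$. Therefore $a=a_1$.

Consider the $4n$ copies of an anchor line through $a_2$. At most $n$ are matched to $P'$. Fewer than $n$ are matched to $a_1$, since each such pair costs more than 1. So at least $2n$ are matched to $a_2$. This holds for both lines, which gives $\|q(a_2)-a_2\|\le\tau/n$.

In complex coordinates, $q(p)-p$ is an affine function of $p$ whose modulus at $\pm i$ is at most $3\tau/n$. So $q$ moves every point of $B$ by at most $6\tau/n$. Hence

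$$\Delta\le\mathrm{cost}(A,\mathrm{id})\le\tau+21n\cdot6\tau/n=127\tau.\qquad∎$$

**Proof of Theorem 5.** Let $k$ be a large integer, to be chosen at the end, and let $\delta=k^{-2}$. Let

$$G=\delta\mathbb Z^2\cap\big([0,1)\times[0,2)\big),\qquad M=|G|=2k^4.$$

**Step 1: nearly orthogonal bumps.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. Fix a smooth $\chi$ that is supported in $(0,4)$, equals 1 on $[1,2]$, and has integral 0. For

$$s\in\{0,\tfrac1k,\dots,\tfrac{k-1}k\},\qquad a\in\{0,\dots,k-1\},\qquad b\in\{0,\dots,k^2-4\},$$

define

$$\psi_{s,a,b}(x,y)=\phi(kx-a)\,\chi\big((y-sx)/\delta-b\big).$$

Let $\Psi$ be the matrix whose rows are these functions, evaluated on $G$. It has between $k^4/2$ and $k^4$ rows. In each row, at least $k/3$ grid values of $x$ make the first factor equal to 1, and for each of them some point of $G$ makes the second factor equal to 1. So each row has norm at least $\sqrt{k/3}$.

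The matrix $\Psi$ is block diagonal, with one block for each $a$. In block $a$, put $X=kx-a\in[0,1)$, $Y=ky$ and $w=1/k$. The entries become

$$\phi(X)\,\chi\big((Y-sX-c)/w\big),\qquad c=sa+b/k.$$

The pairs $(X,Y)$ are distinct points of $w\mathbb Z^2$, and so are the pairs $(s,c)$. The factor $\phi(X)$ scales each column by at most 1. By Lemma 11,

$$\|\Psi\|\lesssim\sqrt k. \tag{5}$$

**Step 2: many separated subsets.** Fix $\xi'\in\{0,1\}^G$. Let $\xi\in\{0,1\}^G$ be uniformly random, and let $Z(\xi)=\|\Psi(\xi-\xi')\|_1$.

The contribution of a row $v$ is the absolute value of $\frac12\varsigma^Tv$ plus a constant. Adding a constant to a symmetric random variable does not decrease its expected absolute value. Hence Khintchine's inequality gives

$$\mathbb EZ\ge\frac{k^4}2\sqrt{\frac k{24}}\ge\frac{k^{9/2}}{10}.$$

The function $Z$ is convex. By (5), its Lipschitz constant is at most $k^2\|\Psi\|\lesssim k^{5/2}$. By Talagrand's inequality,

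$$\Pr\big[Z<k^{9/2}/20\big]\le Ce^{-ck^4}.$$

A greedy choice thus yields a set $\Xi\subseteq\{0,1\}^G$ of $2^{\Omega(k^4)}$ vectors such that $\|\Psi(\xi-\xi')\|_1\ge k^{9/2}/20$ for all distinct $\xi,\xi'\in\Xi$.

Fix two such vectors. For one of the $k$ slopes $s$, the rows of slope $s$ contribute at least $k^{7/2}/20$. Hence there are signs for which the function $\psi=\alpha\delta\sum_{a,b}\pm\psi_{s,a,b}$ satisfies

$$\sum_{g\in G}(\xi_g-\xi'_g)\,\psi(g)\ge\alpha k^{3/2}/20. \tag{6}$$

Here $\alpha>0$ is a small absolute constant, fixed in the next step.

**Step 3: bending the grid.** Let $\beta(x,y)=(x,y+x^2)$. Define $f_+$ and $f_-$ on the plane by

$$f_\pm(\beta(x,y))=y-sx\pm\psi(x,y).$$

We claim that $f_\pm/9$ is line-supported on $\beta(G)$, with lines of absolute slope at most 4. The signs in $\psi$ play no role in the argument, so it suffices to treat $f=f_+$.

Regard $\psi$ as a function of $x$ and $u=y-sx$. At most four bumps contribute at any point, so for an absolute constant $C$,

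$$|\psi_x|\le C\alpha/k,\qquad|\psi_u|,|\psi_{xx}|\le C\alpha,\qquad|\psi_{xu}|\le C\alpha k,\qquad|\psi_{uu}|\le C\alpha k^2.$$

Choose $\alpha=1/(4C)$. For each $r\in\mathbb R$, the equation $u+\psi(x,u)=r$ has a unique smooth solution $u=U(x)$. It satisfies $|U'|\le1/(2k)$ and

$$|U''|=\frac{|\psi_{xx}+2\psi_{xu}U'+\psi_{uu}U'^2|}{1+\psi_u}\le2\Big(\frac14+\frac14+\frac1{16}\Big)<2.$$

So the level set $\{f=r\}$ is the graph of the convex function $x^2+sx+U(x)$.

For $p\in\beta(G)$, let $\ell_p$ be the tangent at $p$ to the level set through $p$. Its slope is in $[-1,4]$. The vertical derivative of $f$ lies in $(0,2]$, and the tangent lies below the level set. Hence $f\le f(p)$ on $\ell_p$. Moving vertically from $\ell_p$ to any point $p'$ gives

$$f(p')\le f(p)+2\sqrt{17}\,\mathrm{dist}(p',\ell_p).$$

Since $2\sqrt{17}<9$, the claim follows.

**Step 4: the inputs.** Suppose that $M\le n$. For $\xi\in\Xi$, let $P_\xi$ contain $\lfloor n/M\rfloor$ copies of $\beta(g)/100$ for every $g$ with $\xi_g=1$. Add copies of the origin until it has $n$ points. All of these points have norm at most $1/25$. Let $A_\xi$ consist of $P_\xi$ and $n$ copies of the anchor line $y=1$.

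Take distinct $\xi,\xi'\in\Xi$, and let $F_\pm(p)=f_\pm(100p)/900$. These functions are line-supported on $\beta(G)/100$. That set contains the origin, where they vanish, so $|F_\pm|\le1/25$ on it. Also,

$$F_+(\beta(g)/100)-F_-(\beta(g)/100)=\psi(g)/450.$$

By (6), some $F\in\{F_+,F_-\}$ satisfies

$$|F(P_\xi)-F(P_{\xi'})|\gtrsim\lfloor n/M\rfloor\,k^{3/2}\gtrsim nk^{-5/2}.$$

Call the two point sets $P$ and $P'$, so that $F(P')>F(P)$, and call the corresponding inputs $A_0$ and $A_1$. Obtain $A'$ from $H$ by replacing $n$ copies of $y=1$ with the lines $K=\{\ell_p\mid p\in P\}$. Then $A_0+A'=(P,K)+H$ and $A_1+A'=(P',K)+H$. By Lemma 12,

$$\mathrm{cost}(A_0+A',\mathrm{id})=0\qquad\text{and}\qquad\mathrm{opt}(A_1+A')\ge c_1nk^{-5/2}$$

for an absolute constant $c_1\in(0,1/2]$.

Finally, choose $k=\lfloor(c_1/\varepsilon)^{2/5}\rfloor$. Then the gap is at least $\varepsilon n$, we have $M\le\varepsilon^{-8/5}\le n$, and $|\Xi|\ge2^{\Omega(\varepsilon^{-8/5})}$. ∎

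**Proof of Corollary 6.** Apply Theorem 5 with $200\varepsilon$ in place of $\varepsilon$.

(i) On the inputs $A_0+A'$ and $A_1+A'$, the decoder errs by at most $21\varepsilon n$. So distinct members of the family have distinct sketches. For a randomized construction, fix the random bits so that it succeeds on half of the family. The streaming claim follows, since the memory of the algorithm after it reads $A$ is a sketch of $A$.

(ii) At the identity every distance is at most 2. So a coreset errs by at most $\varepsilon(21n+42n)=63\varepsilon n$ on $\mathrm{cost}(A_i+A',\mathrm{id})$.

Suppose that every member has a coreset of size at most $N\le\varepsilon^{-2}$. Record the coordinates of its points, and the angles and offsets of its lines, to precision $\varepsilon/10$. Record its weights to precision $\varepsilon n/(10N)$. There are $\varepsilon^{-O(N)}$ possible records.

If two coresets have the same record, then after adding any $A'$ their costs at the identity differ by at most $\varepsilon n$. Since $63+63+1<200$, distinct members have distinct records. Hence $N\log(1/\varepsilon)\gtrsim\varepsilon^{-8/5}$. ∎

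### A.3 Proof of Lemma 7

A *$\delta$-sequence* is a list of triples $(x_i,y_i,s_i)\in[0,1]^3$ such that

$$d(i,j):=y_j-y_i-s_i(x_j-x_i)$$

has absolute value at least $\delta$ whenever $i<j$. Let $T(\delta)$ be the maximum length of such a list. Its points are $\delta/2$-separated, so $T(\delta)\lesssim\delta^{-2}$.

After applying a symmetry of the square, a quarter of the lines in Lemma 7 have slope in $[0,1]$. Hence $n\le4T(\delta/2)$, and it suffices to prove that

$$\gamma:=\limsup_{\delta\to0}\frac{\log T(\delta)}{\log(1/\delta)}\le\frac32.$$

Assume for contradiction that $\kappa:=\gamma-3/2>0$.

**Step 1: cells.** Let $z=(a,b)$ with $a,b\ge0$ and $|z|:=a+b\le1$. For a triple $(x,y,s)$, define three rounded values:

- $\bar x$ is $x$ rounded down to a multiple of $\delta^a$;
- $\bar s$ is $s$ rounded down to a multiple of $\delta^b$;
- $\bar y$ is $y-\bar s(x-\bar x)$ rounded down to a multiple of $\delta^{a+b}$.

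A *$z$-cell* consists of all the elements of the sequence with a given $(\bar x,\bar y,\bar s)$. Inside a cell we use the coordinates

$$x'=\frac{x-\bar x}{\delta^a},\qquad s'=\frac{s-\bar s}{\delta^b},\qquad y'=\frac{y-\bar s(x-\bar x)-\bar y}{\delta^{a+b}},\qquad c'=y'-s'x'.$$

Then $(x',y',s')\in[0,1)^3$, and $d$ becomes $d'=d/\delta^{a+b}$. So every cell is a $\delta^{1-|z|}$-sequence, and $|d|\le2\delta^{a+b}$ within it.

*Covering fact.* Suppose that all pairs in a set satisfy $|x_i-x_j|\le u\delta^a$, $|s_i-s_j|\le v\delta^b$ and $|d(i,j)|\le r\delta^{a+b}$, where $u,v,r\ge1$. Then the set meets $O(uvr)$ $z$-cells.

Indeed, $(\bar x,\bar s)$ takes $O(uv)$ values. Once it is fixed, the values of $y-\bar s(x-\bar x)$ differ by $|d(i,j)+(s_i-\bar s)(x_j-x_i)|\le(r+1)\delta^{a+b}$.

Let $e_1,e_2$ be the standard basis and let $\mathbf 1=e_1+e_2$. For $0<\lambda\le1-|z|$ and $w=\delta^\lambda$, we subdivide each $z$-cell in two ways. Its *patches* group the elements by the $w$-square of $(x',y')$. Its *tubes* group them by the $w$-square of $(s',c')$. We have

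$$d'(i,j)=(y_j'-y_i')-s_i'(x_j'-x_i')=(c_j'-c_i')+(s_j'-s_i')x_j'. \tag{7}$$

By (7) and the covering fact, a patch meets $O(1)$ of the $(z+\lambda e_1)$-cells. Conversely, a $(z+\lambda e_1)$-cell meets $O(1)$ $z$-cells, and by (7) it meets $O(1)$ patches in each. The same holds for tubes and $(z+\lambda e_2)$-cells. Finally, the intersection of a patch and a tube meets $O(1/w)$ of the $(z+\lambda\mathbf 1)$-cells, by the covering fact with $u=v=1$ and $r=2/w$.

**Step 2: passing to a limit.** Given $J$ partitions of a set of $n$ elements, put $\Lambda=(1+\log_2n)^J$. There is a subset of at least $n/(2\Lambda)$ elements on which the non-empty parts of each partition have equal sizes, up to a factor of $4J\Lambda$.

To see this, keep at least $n/\Lambda$ elements whose parts in each partition $\mathcal P$ have original sizes in one range $[h_{\mathcal P},2h_{\mathcal P})$. There are at most $n/h_{\mathcal P}$ such parts. Then repeatedly delete any part with fewer than $h_{\mathcal P}/(2J\Lambda)$ remaining elements. This deletes at most $n/(2\Lambda)$ elements in total.

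For each $m$, apply this to a longest $\delta_m$-sequence and to the partitions into cells, patches and tubes whose parameters $a,b,\lambda$ are multiples of $2^{-m}$. Choose $\delta_m\to0$ so that $T(\delta_m)=\delta_m^{-\gamma+o(1)}$ and $4J\Lambda\le\delta_m^{-1/m}$. We work with the remaining subsequence and write $\delta=\delta_m$.

Let $n(z)$ be the largest size of a $z$-cell. By the covering fact, $n(z)\lesssim\delta^{-2\|z-z'\|_1}n(z')$ for all $z,z'$. By the Arzelà–Ascoli argument, $\log n(z)/\log(1/\delta)$ converges uniformly along a subsequence of the $m$. The limit $\nu(z)$ is 2-Lipschitz in the $\ell_1$ norm. Moreover,

$$\nu(0)=\gamma\qquad\text{and}\qquad\nu(z)\le\gamma(1-|z|), \tag{8}$$

because there are $O(1)$ cells for $z=0$, and $n(z)\le T(\delta^{1-|z|})$.

**Step 3: counting incidences in two ways.** We claim that, whenever $\lambda>0$ and $|z|+2\lambda\le1$,

$$\nu(z+\lambda e_1)+\nu(z+\lambda e_2)-\nu(z+\lambda\mathbf 1)\le\max_{\lambda\le\mu\le1-|z|}\frac{\nu(z+\mu e_1)+\nu(z+\mu e_2)+3\mu}2. \tag{9}$$

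By continuity, we may assume that $a,b,\lambda$ are dyadic rationals. Fix a $z$-cell with $N\ge1$ elements. Let $\varphi\ge0$ be smooth, supported in $(-1,1)$, and equal to 1 on $[-1/2,1/2]$. Define

$$I(w)=\frac1w\sum_{i\le j}\varphi\big(d'(i,j)/w\big),$$

where $i,j$ range over the cell.

*Lower bound.* Let $w=\delta^\lambda$. Call an element $l$ *central* if at least a quarter of its tube has index at most $l$, and at least a quarter of its patch has index at least $l$. Each condition fails for at most $N/4$ elements, so at least $N/2$ elements are central.

By Steps 1 and 2, every patch has at least $\delta^{o(1)}n(z+\lambda e_1)$ elements, and every tube has at least $\delta^{o(1)}n(z+\lambda e_2)$. So there are at least

$$\delta^{o(1)}N\,n(z+\lambda e_1)\,n(z+\lambda e_2)$$

triples $i\le l\le j$ with $i$ in the tube of $l$ and $j$ in the patch of $l$. For such a triple, comparing $d'(i,j)=y_j'-s_i'x_j'-c_i'$ with $y_l'-s_l'x_l'-c_l'=0$ gives $|d'(i,j)|\le4w$.

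Given $(i,j)$, the element $l$ lies in a fixed tube and a fixed patch. So it has $O(n(z+\lambda\mathbf 1)/w)$ possible values. Therefore

$$I(8\delta^\lambda)\ge\delta^{o(1)}N\,\frac{n(z+\lambda e_1)\,n(z+\lambda e_2)}{n(z+\lambda\mathbf 1)}. \tag{10}$$

*Upper bound.* Every $N\times N$ matrix $E$ satisfies $|\sum_{i\le j}E_{ij}|\lesssim N\log(2N)\|E\|$. This follows by halving the index set recursively, since the diagonal and each level of off-diagonal blocks contribute at most $N\|E\|$.

The function $\chi(u)=\varphi(u)-2\varphi(2u)$ has integral zero, and

$$I(w)-I(w/2)=\frac1w\sum_{i\le j}\chi\big(d'(i,j)/w\big).$$

For $w=\delta^\mu$ with $0<\mu\le1-|z|$, Lemma 11 and Step 1 therefore give

$$|I(w)-I(w/2)|\lesssim N\log(2N)\,\delta^{-3\mu/2}\sqrt{n(z+\mu e_1)\,n(z+\mu e_2)}. \tag{11}$$

Start from $w=8\delta^\lambda$, and halve $w$ until $w\le\delta^{1-|z|}$. This takes $O(\log(1/\delta))$ steps. At the end only the terms with $i=j$ remain, because the cell is a $\delta^{1-|z|}$-sequence. So the final value is $N/w\le2N\delta^{|z|-1}$, which is dominated by the right side of (11) at $\mu=1-|z|$.

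Sum (11) over these steps, compare with (10), and let $m\to\infty$. This proves (9).

**Step 4: the contradiction.** Put

$$h(z)=\gamma-\nu(z)-\tfrac32|z|,\qquad\bar h_\mu(z)=\tfrac12\big(h(z+\mu e_1)+h(z+\mu e_2)\big).$$

Then $h$ is 4-Lipschitz in the $\ell_1$ norm. By (8), $h(0)=0$ and $h(z)\ge\kappa|z|$. Inequality (9) becomes

$$h(z+\lambda\mathbf 1)+\min_{\lambda\le\mu\le1-|z|}\bar h_\mu(z)\le2\bar h_\lambda(z). \tag{12}$$

Call $z$ *rising* if $h(z+\lambda\mathbf 1)\ge h(z)+\kappa\lambda$ for all $\lambda\in[0,(1-|z|)/2]$. The rising points form a closed set. We show that it has positive area in every neighbourhood of the origin.

Let $\rho>0$ be small, and let $a\in[0,\rho]$. On $[0,(1-a)/2]$ define

$$g(u)=h(a+u,u)-\kappa u,\qquad g_*(u)=\min_{u'\ge u}g(u').$$

The function $g_*$ is 9-Lipschitz, and it is locally constant wherever $g_*<g$. We have $g_*(0)\le4\rho$. Since $g(u)\ge\kappa u$, we also have $g_*(5\rho/\kappa)\ge5\rho$. So $g_*=g$ on a subset of $[0,5\rho/\kappa]$ of measure at least $\rho/9$. For every $u$ in this subset, the point $(a+u,u)$ is rising. Fubini's theorem now gives positive area.

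By Rademacher's theorem, $h$ is differentiable almost everywhere. So there is an interior rising point $z$ with $h(z)<\kappa/4$ at which $h$ is differentiable. At this point, $2\bar h_\lambda(z)-h(z+\lambda\mathbf 1)=h(z)+o(\lambda)$ as $\lambda\to0$. Hence, for some small $\lambda\le1/4$, the minimum in (12) is attained at a value $\mu\ge\lambda$ with

$$\bar h_\mu(z)<h(z)+\kappa\lambda<\kappa/2.$$

Since $\bar h_\mu(z)\ge\kappa(|z|+\mu)$, we have $|z|+2\mu<1$. We may thus apply (12) again, with $\mu$ in place of $\lambda$. The minimum is still $\bar h_\mu(z)$, so

$$h(z+\mu\mathbf 1)\le\bar h_\mu(z)<h(z)+\kappa\mu.$$

This contradicts the fact that $z$ is rising. ∎

### A.4 The upper bound

**Proof of Lemma 8.** Let $n=|P|$. If $n\delta^2\le1$ then $P'=P$, so assume that $n\delta^2>1$. Let $\mathcal F$ be the set of functions that are line-supported on $P$ and vanish at a fixed point of $P$. Adding a constant to $f$ does not change $f(P)-f(P')$, so it suffices to consider $\mathcal F$.

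*Covering $\mathcal F$.* Let $f\in\mathcal F$ and $\rho\in(0,1]$. Scan $P$ in non-decreasing order of $f$. Select a point if its distance from $\ell_p$ is at least $\rho$ for every previously selected $p$. By Lemma 7, we select $\lesssim\rho^{-3/2-\eta/2}$ points. Define

$$\hat f=\min_{p\text{ selected}}\big(f(p)+\mathrm{dist}(\cdot,\ell_p)\big).$$

By Definition 2, $\hat f\ge f$ on $P$. By the order of the scan, $\hat f\le f+\rho$ on $P$.

Each term of the minimum is determined by three bounded numbers: a value, an angle and an offset. Rounding them to multiples of $\rho$ changes $\hat f$ by $O(\rho)$ on $P$. After rescaling $\rho$, we conclude that $\mathcal F$ is covered by $\exp(O(\rho^{-3/2-\eta}))$ balls of radius $\rho$ in the maximum norm.

*Chaining.* Let $w_j$ be the size of block $j$. Let $X_j$ be its sample, and let $X_j'$ be an independent copy. Since $f(P)=\sum_jw_j\mathbb Ef(X_j')$, symmetrization gives

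$$\mathbb E\,\mathrm{disc}(P,P')\le\mathbb E\sup_{f\in\mathcal F}|\varsigma^Tv_f|,\qquad v_f=\big(w_j(f(X_j)-f(X_j'))\big)_j.$$

We have $\sum_jw_j^2\le2n^2\delta^2$ and $\|X_j-X_j'\|\le\sqrt2\delta$. Hence $\|v_f\|\le2n\delta^2$. Also, two functions that differ by at most $\rho$ give vectors at distance at most $3n\delta\rho$. Conditioning on the samples and applying Dudley's inequality,

$$\mathbb E\,\mathrm{disc}(P,P')\lesssim n\delta\int_0^\delta\rho^{-3/4-\eta/2}\,d\rho\lesssim n\delta^{5/4-\eta}.\qquad∎$$

**Proof of Theorem 9.** Every line $\ell$ receives a parameter $\omega_\ell\le\min\{1,\,3(|\sin\theta_\ell|+\sigma)\}$. Hence

$$\sum_{\ell\in L}\omega_\ell\le6\sigma n.$$

Every $\omega_\ell$ thus lies in $[\sigma,6\sigma n]$. So there are $O(\log n)$ groups, and $S$ has size $O(\delta^{-2}\log n)$.

Let $D_0=\mathrm{disc}(P,P')$, where $P'$ is the sample of $P$. For group $j\ge1$, let $\omega_j$ be its parameter, and let $D_j$ be the value of $\mathrm{disc}$ between its dual points and their sample.

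Fix $A'$ and $q=(R,t)$. By Observation 3, replacing $P$ by $P'$ changes the cost by at most $D_0$. Next, apply (2) with the roles of points and lines exchanged. It shows that replacing $L$ by $L'$ changes the cost by at most the supremum of $|g(L)-g(L')|$ over the functions

$$g(\ell)=\min_i\big(r_i+\mathrm{dist}(u_i,\ell)\big),\qquad r_i\in\mathbb R,\quad\|u_i\|\le1+\|t\|.$$

Fix such a function $g$, and a line $\ell$ given by $y=sx+c$ in group $j$. Let $u=(x_0,y_0)$ be the projection onto $\ell$ of a point $u_i$ that attains the minimum. Since $\ell$ meets $B$, we have $\|u\|\le2+\|t\|$. For a line $\tilde\ell$ given by $y=\tilde sx+\tilde c$ in the same group,

$$g(\tilde\ell)-g(\ell)\le\mathrm{dist}(u,\tilde\ell)\le|(\tilde s-s)x_0+\tilde c-c|=\big|(\omega_jx_0,\,2)\cdot(\tilde\ell^*-\ell^*)\big|.$$

The last expression is at most $4+\omega_j\|t\|$ times the distance from $\tilde\ell^*$ to the line through $\ell^*$ with normal $(\omega_jx_0,2)$. So $g/(4+\omega_j\|t\|)$ is line-supported on the dual points of the group. The total error is therefore at most

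$$\Big(D_0+4\sum_{j\ge1}D_j\Big)+\|t\|\sum_{j\ge1}\omega_jD_j. \tag{13}$$

By Lemma 8, with a sufficiently small parameter in place of $\eta$, we can choose $\delta$ so that $\delta^{-2}\lesssim\varepsilon^{-8/5-\eta}$ and the expected value of $\mathrm{disc}$ is at most $\varepsilon_0:=\varepsilon/360$ per input element.

The bracket in (13) then has expectation at most $5\varepsilon_0n$, and $\sum_j\omega_jD_j$ has expectation at most $6\varepsilon_0\sigma n$. Neither variable depends on $A'$ or $q$. By Markov's inequality, with probability at least $9/10$ the error is at most $120\varepsilon_0(n+\|t\|\sigma n)$ for all $A'$ and $q$.

By the minimality of $\sigma$, we have $\|t\|\sigma n\le\sum_{\ell\in L}|v_\ell^Tt|$. This proves the first inequality of (3). The second holds because $\mathrm{dist}(Rp-t,\ell)\ge|v_\ell^Tt|-2$ for every $p\in B$ and $\ell\in L$.

If $\|t\|\in O(1)$, set $\omega=1$ for all lines. There are then at most two groups, and (13) is $O(\varepsilon_0n)$ with probability at least $9/10$. Decreasing $\varepsilon_0$ by a constant factor completes the proof. ∎

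**Proof of Corollary 10.** Use the merge-and-reduce tree [15]. For each reduction, take an outcome of Algorithm 2 that satisfies (3) with error parameter $\varepsilon'=\varepsilon/(C\log n)$, where $C$ is a large constant. Such an outcome exists by Theorem 9. At any time the tree stores $O(\log n)$ summaries, which gives the space bound.

Suppose that $m$ arrivals have been read. Let $A_i$ be the input obtained by performing all the reductions in the lowest $i$ levels. Passing from $A_i$ to $A_{i+1}$ replaces disjoint parts of $A_i$. The middle expression in (3) is additive over these parts, so the cost changes by at most

$$\frac{\varepsilon'}3\big(3m+\mathrm{cost}(A_i+A',q)\big).$$

Thus $3m+\mathrm{cost}(A_i+A',q)$ changes by a factor of $1\pm\varepsilon'/3$ per level, and by a factor of $1\pm\varepsilon/3$ over all $O(\log n)$ levels. The union of the stored summaries is therefore a composable $\varepsilon$-coreset. ∎
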